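# HOW MANY ORDERS OF INFINITESIMALS DOES DATA ENVELOPMENT ANALYSIS NEED WITH INFINITELY MANY DECISION-MAKING UNITS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Charnes, Cooper and Wei stated, without proof, a dual theorem for the non-Archimedean DEA programs of a compact set of Decision-Making Units with positive continuous real data. We determine the ordered fields in which it holds. With $m$ inputs and $s$ outputs, it holds over $\mathbb R(\epsilon)$ for all such data if and only if $m+s\le 3$. In general, optimal multipliers exist only after $\mathbb R(\epsilon)$ is extended. Suppose that $m+s\ge3$ and that the data are polynomials of degree at most $n$ in $k$ parameters, where $n\ge 3$. Then the degree of the extension needed, in the worst case over the data and the compact parameter set, is exactly $\min\{m+s-2,\binom{k+n-1}{n}\}$.

**Key Words**

Data Envelopment Analysis; Semi-infinite Programming; Non-Archimedean Fields; Facial Reduction

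## 1. Introduction

The non-Archimedean form of the CCR model [2] bounds every multiplier below by an infinitesimal $\epsilon$, so that one pair of dual programs measures both radial efficiency and slack. With finitely many decision-making units (DMUs), it does not matter which ordered field contains $\epsilon$, and the discussion has centered on replacing $\epsilon$ by a small real number [3]. Charnes, Cooper and Wei [1] wrote down the same pair for a compact set of DMUs indexed by $k$ real parameters. They asserted that their Extended Dual Theorem carries over to it, but gave no proof and did not specify the extension of the real field.

We ask which fields will do. To each DMU we attach a positive integer, its *depth*. The multiplier program has an optimal solution exactly when the number of orders of magnitude from $1$ down to $\epsilon$, not counting that of $\epsilon$, is at least the depth. Otherwise it does not even have an infimum. One input and three quadratic outputs on a square can already call for a number like $\sqrt\epsilon$. Our main result is the greatest possible depth for polynomial data of degree at most $n$. For $n\ge3$ and $m+s\ge3$, it is the smaller of $m+s-2$ and the number of monomials of degree $n$ in $k$ variables. A parametric form thus limits the number of infinitesimals needed, however many inputs and outputs there are.

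Semi-infinite programs over ordered fields were studied in [4], [5]. Jeroslow and Kortanek [4] showed that a real system whose finite subsystems are consistent has a solution once one transcendental is adjoined. That does not settle our question, because here $\epsilon$ already appears in the constraints. Depth is a variant of the singularity degree of facial reduction [7], [8], [9], and the passage between infinitesimals and lexicographic orders is classical [6]. Closest to our subject, Che, Kim, Kojima and Ryan [11] characterize Pareto optima of convex sets by hyperreal weights and by successive rounds of weighted maximization, with the number of rounds bounded by the dimension. Section 3 adapts these ideas to the DEA pair, including DMUs with slack.

The general bounds in this literature count dimensions, or lengths of chains of nonpolyhedral faces [10]. For polynomial data, a dimension count gives $\binom{k+n}{n}$, which is of order $n^k$ for fixed $k$. Section 4 lowers this to $\binom{k+n-1}{n}$, of order $n^{k-1}$, and attains the new bound for every $k$ and every $n\ge3$. We know of no earlier form of either result. Merging steps that remove only polyhedral parts is an idea from [10], and the quadratic examples of Sturm [8] are the prototype of our constructions.

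Throughout, the DMUs and their data remain real, and only the variables range over the larger field. We also find the exact worst case for affine data. For quadratic data we obtain only bounds, which differ by at most $k-1$.

## 2. Model and Definitions

**Assumption (A1):** $X\subset\mathbb R^k$ is nonempty and compact. The inputs $f:X\to\mathbb R^m$ and outputs $g:X\to\mathbb R^s$ are continuous and positive on $X$.

This assumption is in force throughout. Fix a DMU $x^0\in X$, let $d=m+s$, and put

$$a(x)=(f(x),-g(x)),\qquad b=(f(x^0),0),\qquad c=(0,g(x^0)).$$

We write $e_i$ for unit vectors and $e$ for the vector of ones.

Let $F\supset\mathbb R$ be an ordered field with a distinguished positive infinitesimal $\epsilon$. The smallest such field is $\mathbb R(\epsilon)$, the field of rational functions of $\epsilon$. With $\pi=(w,\mu)$ and $\sigma=(s^-,s^+)$, the programs of [1] are

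$$(P')\quad\begin{cases}\min\ \pi\cdot b\\ \text{s.t. }\ \pi\cdot a(x)\ge0\ \text{ for all }x\in X,\\ \qquad \pi\cdot c=1,\quad \pi\ge\epsilon e,\end{cases}$$

and

$$(D')\quad\begin{cases}\max\ z+\epsilon\, e\cdot\sigma\\ \text{s.t. }\ \sum_{x\in X}\lambda(x)a(x)+\sigma=b-zc,\\ \qquad\lambda\ge0,\quad\sigma\ge0.\end{cases}$$

All variables take values in $F$, and $\lambda$ has finite support. Feasible solutions satisfy

$$\pi\cdot b=z+\sum_x\lambda(x)\,\pi\cdot a(x)+\pi\cdot\sigma\ \ge\ z+\epsilon\, e\cdot\sigma.\tag{1}$$

Let $T\subset\mathbb R^d$ be the convex cone generated by the compact set $a(X)\cup\{e_1,\dots,e_d\}$. The vector $\ell$ with input entries $M$ and output entries $1$ is positive on this set when $M\ge1$ is large. Hence $T$ is closed, and the following real maxima exist:

$$z^*=\max\{z: b-zc\in T\}\ge1,\qquad S(y)=\max\{e\cdot\sigma:\sigma\ge0,\ y-\sigma\in T\}\quad(y\in T).$$

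Put $q=b-z^*c$ and $S^*=S(q)$. Thus $z^*$ is the radial score and $S^*$ is the maximal slack.

Since $q$ is a boundary point of $T$, some real $\bar\pi\neq0$ is nonnegative on $T$ and vanishes at $q$. In particular $\bar\pi\ge0$. If $\bar\pi\cdot c=0$, then $\bar\pi\cdot(b+c)=0$, which is impossible because $b+c>0$. We normalize so that $\bar\pi\cdot c=1$. For real $\rho\ge e$ define

$$\pi(\rho)=(1-\epsilon\,\rho\cdot c)\,\bar\pi+\epsilon\rho.\tag{2}$$

Then $\pi(\rho)\cdot c=1$, $\pi(\rho)\ge\epsilon e$ and $\pi(\rho)\cdot b=z^*+\epsilon\,\rho\cdot q$. Moreover $\pi(\rho)\cdot a(x)\ge0$ whenever $\rho\cdot a(x)\ge0$.

**Lemma 1.** In every $F$, Program $(D')$ has maximum $z^*+\epsilon S^*$.

Proof: Let $\sigma^*$ attain $S(q)$. By maximality, $q-\sigma^*=\sum\lambda^*(x)a(x)$ for some real $\lambda^*\ge0$, so the stated value is attained.

Given any feasible solution over $F$, let $Y\subset X$ be a finite set containing the supports of its $\lambda$ and of $\lambda^*$. The real linear program

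$$\max\Big\{e\cdot\sigma:\ \sum_{x\in Y}\lambda(x)a(x)+\sigma=q,\ \lambda\ge0,\ \sigma\ge0\Big\}$$

has value $S^*$. Its dual supplies $\rho\ge e$ with $\rho\cdot q=S^*$ and $\rho\cdot a(x)\ge0$ on $Y$. Inequality (1) uses only the constraints indexed by $Y$, so we may apply it to $\pi(\rho)$. Q.E.D.

Write $\alpha\gg\beta$ if $\alpha>\nu|\beta|$ for every positive integer $\nu$.

**Definition 1.** The *height* $h$ of $F$ is the supremum of the integers $r$ for which $F$ contains elements

$$1=\alpha_1\gg\alpha_2\gg\dots\gg\alpha_r\gg\epsilon.$$

For a real vector $v$, write $v\succeq0$ if $v=0$ or its first nonzero entry is positive.

**Definition 2.** A *price sequence of length* $r\ge1$ for $x^0$ is a list $\pi^1,\dots,\pi^r,\rho$ of vectors in $\mathbb R^d$ such that

$$\pi^1\cdot q=\dots=\pi^r\cdot q=0,\qquad\rho\cdot q=S^*,\tag{3a}$$

$$(\pi^1\cdot a(x),\dots,\pi^r\cdot a(x),\ \rho\cdot a(x))\succeq0\quad\text{for all }x\in X,\tag{3b}$$

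$$(\pi^1_i,\dots,\pi^r_i,\ \rho_i-1)\succeq0\quad\text{for }i=1,\dots,d.\tag{3c}$$

The *depth* $\delta$ of $x^0$ is the least length of a price sequence.

## 3. Depth and the Dual Theorem

We first use facial reduction to show that price sequences exist.

**Lemma 2.** $\delta\le\max\{1,d-2\}$.

Proof: Put $\pi^1=\bar\pi$ and $T_1=\{y\in T:\pi^1\cdot y=0\}$. Suppose that $\dim T_j\ge3$ and that $q$ is not in the relative interior of $T_j$. Choose $\pi^{j+1}$ nonnegative on $T_j$, zero at $q$, and not identically zero on $T_j$. Let $T_{j+1}$ be its zero set in $T_j$. Since $\dim T_j\le d-j$, the process stops at some $r\le\max\{1,d-2\}$.

The function $S$ is finite, concave and positively homogeneous on the face $T_r$. We claim that its restriction to $T_r$ has a supergradient $\rho$ at $q$. This holds if $q$ is a relative interior point [12, Theorem 23.4]. Otherwise $\dim T_r\le2$, and $T_r$ is polyhedral. For $y\in T_r$ we may replace $T$ by the face $T_r$ in the definition of $S(y)$. The restriction is then a polyhedral function, and so has a supergradient at every point of its domain [12, Theorem 23.10].

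By homogeneity, $\rho\cdot q=S^*$ and $\rho\cdot y\ge S(y)$ on $T_r$. Hence $\rho\cdot a(x)\ge0$ if $a(x)\in T_r$, and $\rho_i\ge1$ if $e_i\in T_r$. On a generator outside $T_r$, the first $\pi^j$ that does not vanish is positive. This proves (3a)–(3c). Q.E.D.

**Lemma 3.** For every real $t>0$, Program $(P')$ has a feasible solution over $\mathbb R(\epsilon)$ with value less than $z^*+\epsilon(S^*+t)$.

Proof: Consider the convex cone in $\mathbb R^{d+1}$ generated by the vectors $(a(x),0)$, $(e_i,1)$ and $(0,-1)$. It is closed, since $(2\ell,-1)$ is positive on this compact set of generators. It does not contain $(q,S^*+t)$. Separation gives $\rho$ and $\beta\ge0$ with

$$\rho\cdot a(x)\ge0\ \text{ on }X,\qquad\rho\ge\beta e,\qquad\rho\cdot q<\beta(S^*+t).$$

As $q\in T$, we have $\rho\cdot q\ge0$, and so $\beta>0$. Take $\pi(\rho/\beta)$ in (2). Q.E.D.

**Theorem 1.** Assume (A1).

(i) If $h\ge\delta$, Program $(P')$ has minimum $z^*+\epsilon S^*$, equal to the maximum of Program $(D')$.

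(ii) If $h<\delta$, Program $(P')$ is feasible, but its values all exceed $z^*+\epsilon S^*$ and have no infimum in $F$.

Proof: (i) Take a price sequence of length $\delta$. Conditions (3a)–(3c) are preserved when we add $\bar\pi$ to $\pi^1$, multiply $\pi^1$ by a positive real, or add multiples of $\pi^1$ to later vectors. We may therefore assume that $\pi^1\cdot c=1$ and that all later vectors vanish at $c$. With $\alpha_j$ as in Definition 1, put

$$\pi=\alpha_1\pi^1+\dots+\alpha_\delta\pi^\delta+\epsilon\rho.$$

A real combination of $\alpha_1,\dots,\alpha_\delta,\epsilon$ has the sign of its first nonzero coefficient. Thus $\pi$ is feasible, and $\pi\cdot b=z^*+\pi\cdot q=z^*+\epsilon S^*$.

(ii) Take a longest chain $\alpha_1,\dots,\alpha_h$ and put $\alpha_{h+1}=\epsilon$. If $|y|$ is bounded by a real multiple of $\alpha_j$, completeness of $\mathbb R$ gives a real $y_j$ with $\alpha_j\gg y-y_j\alpha_j$. When $j\le h$, this remainder is bounded by a real multiple of $\alpha_{j+1}$, since otherwise its absolute value would lengthen the chain. Every $y\in F$ with $|y|$ bounded by a real therefore has an expansion

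$$y=y_1\alpha_1+\dots+y_h\alpha_h+y_{h+1}\epsilon+y',\qquad y_j\in\mathbb R,\quad\epsilon\gg y'.\tag{4}$$

Let $\pi$ be feasible with value $z^*+\epsilon(S^*+\gamma)$. By (1) and Lemma 1, $\gamma\ge0$. Suppose that $\gamma$ is below every positive real. The entries of $\pi$ are bounded by a real, because $\pi\ge0$ and $\pi\cdot(b+c)$ is so bounded. Expanding them by (4) gives

$$\pi=\alpha_1\pi^1+\dots+\alpha_h\pi^h+\epsilon\rho+\pi',\qquad \epsilon\gg\pi'_i.$$

The equation $\pi\cdot q=\epsilon(S^*+\gamma)$ yields (3a), and the constraints of $(P')$ yield (3b) and (3c). Hence $\delta\le h$, a contradiction.

Every attainable $\gamma$ therefore exceeds some positive real. By Lemma 3, an infimum $\gamma_0$ of these numbers would lie below every positive real. So would $\gamma_0+\epsilon$, which would be a greater lower bound. Q.E.D.

**Corollary 1.** The depth is the least degree of an ordered extension of $\mathbb R(\epsilon)$ in which $(P')$ has an optimal solution. The field $\mathbb R(\epsilon^{1/\delta})$ is such an extension.

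Proof: That field has degree $\delta$ and contains the chain $\alpha_j=\epsilon^{(j-1)/\delta}$, $j=1,\dots,\delta$.

It remains to show that height is at most degree. In absolute value, each nonzero element of $\mathbb R(\epsilon)$ lies within real factors of an integer power of $\epsilon$. In any chain, $1/\epsilon\gg\alpha_i/\alpha_j\gg1$ for $i<j$. So in a nontrivial combination of the $\alpha_j$ over $\mathbb R(\epsilon)$, one term dominates all the others. The $\alpha_j$ are thus linearly independent. Q.E.D.

Depth also has a meaning in terms of nonnegative real weights. Call $x^0$ *undominated* if $z^*=1$ and $S^*=0$. Following [11], say that $x^0$ is *certified in $t$ rounds* if there are real vectors $\phi^1,\dots,\phi^t\ge0$, with $\phi^t>0$, such that $a(x^0)$ minimizes $\phi^1$ over $T$, minimizes $\phi^2$ over the set of those minimizers, and so on. Certification in one round is DEA efficiency in the sense of [1, Definition 1].

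**Corollary 2.** If $x^0$ is DEA efficient, then $\delta=1$. If $x^0$ is undominated but not DEA efficient, the least number of rounds that certify it is $\delta+1$.

Proof: The successive sets of minimizers are faces of the cone $T$, so each minimum is zero. After $\phi^t$ is scaled up, a certificate in $t\ge2$ rounds is a price sequence of length $t-1$. If $t=1$, use $\phi^1$ twice.

Conversely, take a price sequence. To each vector in turn, add a large multiple of its already modified predecessor. By (3c), the vectors become nonnegative and the last becomes positive. Conditions (3a) and (3b) persist. Each face of $T$ is generated by the generators that it contains, so the result is a certificate. Q.E.D.

For example, take $X=[-1,1]^2$, $x^0=0$, and

$$f(x)=1,\qquad g(x)=(3-x_1^2,\ \ 3-x_1-x_2^2,\ \ 3+x_2).$$

A solution of $(P')$ with value $1$ amounts to a vector $\mu\ge\epsilon e$ with $\mu_1+\mu_2+\mu_3=1/3$ and

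$$\mu_1x_1^2+\mu_2(x_1+x_2^2)-\mu_3x_2\ge0\quad\text{for all }x\in X.$$

The choice $\mu_2=\sqrt\epsilon$, $\mu_3=\epsilon$ works. By Lemma 1, $(D')$ therefore has value $1$ in every field. On the other hand, the points $(-t,0)$ and $(0,t)$ with small real $t>0$ force $\mu_1\gg\mu_2\gg\mu_3\ge\epsilon$. No such $\mu_2$ exists in $\mathbb R(\epsilon)$.

## 4. Case of Polynomial Inputs and Outputs

We reduce the determination of the greatest depth to a question about polynomials. Put

$$N(k,n)=\binom{k+n-1}{n}.$$

**Definition 3.** A *staircase of length* $r\ge1$ consists of continuous real functions $p_1,\dots,p_{r+1}$ and $r$ convergent sequences of points, such that for $j=1,\dots,r$:

(S1) along the $j$th sequence, $p_1=\dots=p_{j-1}=0$, $\ p_j>0$, and $p_{j+1}/p_j\to-\infty$;

(S2) at its limit, $(p_1,\dots,p_{r+1})\succeq0$.

The staircase has *degree at most* $n$ if the $p_j$ are polynomials of degree at most $n$.

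Each sequence contains infinitely many distinct points. At the $j$th limit, (S1) gives $p_1=\dots=p_j=0$ and $p_{j+1}\le0$, so $p_{j+1}=0$ by (S2). In particular, all the functions vanish at the last limit. If $r\ge2$, deleting the last function and the last sequence leaves a staircase.

**Lemma 4.** Suppose that $\delta\ge2$, and let $\pi^1,\dots,\pi^\delta,\ \pi^{\delta+1}=\rho$ be a price sequence. Then the functions $p_j(x)=\pi^j\cdot a(x)$, with suitable sequences in $X$, form a staircase of length $\delta$.

Proof: For $j\le\delta$ let

$$W_j=\{x\in X:\ p_1(x)=\dots=p_{j-1}(x)=0<p_j(x)\}.$$

Suppose that $W_j$ is empty or that $p_{j+1}/p_j$ is bounded below on it. Replace the pair $\pi^j,\pi^{j+1}$ by the single vector $M\pi^j+\pi^{j+1}$. For large $M$ this vector is positive on $a(W_j)$. Its $i$th entry also exceeds $1$ whenever $\pi^j_i>0$. On generators where $\pi^j$ vanishes, it agrees with $\pi^{j+1}$. We obtain a price sequence of length $\delta-1$, which is impossible.

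Hence the ratio is unbounded below on each $W_j$. Compactness supplies convergent sequences satisfying (S1), and (3b) gives (S2). Q.E.D.

**Lemma 5.** Take a staircase in $\mathbb R^k$ of degree at most $n$ and length $r\le m+s-2$. Let $X$ be a compact set that contains its sequences and on which $(p_1,\dots,p_{r+1})\succeq0$. Then there are polynomial data of degree at most $n$, positive on $X$, for which some DMU is undominated and has depth $r$.

The sequences together with their limits always form such a set $X$.

Proof: List the unit vectors of $\mathbb R^d$ as $u_0,\dots,u_{d-1}$, with $u_0$ belonging to an input and $u_1$ to an output. Let $a^0$ have input entries $1$ and output entries $-1$. Define

$$a(x)=a^0+\eta\sum_{j=1}^{r+1}p_j(x)u_j,$$

where the real $\eta>0$ is small enough that $f,g>0$ on $X$. Let $x^0$ be the last limit, so that $a(x^0)=a^0$.

Put $v^j=u_j-(u_j\cdot a^0)u_0$ for $1\le j\le d-1$. Then $v^j\cdot a^0=0$. Also $v^j\cdot a(x)$ equals $\eta p_j(x)$ for $j\le r+1$, and equals $0$ for larger $j$. The vector $v^1=u_0+u_1$ is nonnegative on $T$, and $v^1\cdot(b-zc)=1-z$. Hence $z^*=1$ and $q=a^0$.

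The list

$$v^1,\dots,v^r,\qquad\rho=v^{r+1}+\dots+v^{d-1}$$

satisfies (3b) and (3c). Consider any representation $q=\sum\lambda(x)a(x)+\sigma$ with real $\lambda,\sigma\ge0$. Applying $v^1,\dots,v^r$ in turn shows that they all vanish on every generator used. Applying $\rho$ then gives $0\ge e\cdot\sigma$. Thus $S^*=0$, condition (3a) holds, and $\delta\le r$.

For the reverse inequality, let $\pi$ solve $(P')$ in $\mathbb R(\epsilon^{1/\delta})$, and put $\beta_j=\pi\cdot u_j\ge\epsilon$. The optimal value is $1$, so $\pi\cdot a^0=0$, and the constraints read

$$\sum_{j=1}^{r+1}\beta_jp_j(x)\ge0\quad\text{for all }x\in X.$$

We show that $\beta_j\gg\beta_{j+1}$ by descending induction on $j=r,\dots,1$. Fix a point $x$ of the $j$th sequence with $p_{j+1}(x)<0$. The terms before the $j$th vanish. The terms after the $(j+1)$st are infinitesimal relative to $\beta_{j+1}$, because the $p_i(x)$ are real. Hence

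$$\beta_jp_j(x)\ge\tfrac12\beta_{j+1}|p_{j+1}(x)|,$$

and (S1) completes the step.

Since $\pi\cdot c=1$, we have $\beta_1\le1$. Therefore $1\gg\beta_2\gg\dots\gg\beta_r\gg\epsilon$. The height of the field is at most its degree $\delta$, so $r\le\delta$. Q.E.D.

**Lemma 6.** A staircase in $\mathbb R^k$ of degree at most $n$ has length $r\le N(k,n)$. If $n=1$, then $r\le k-1$.

Proof: For $j\le r$ consider the constructible set

$$U_j=\{x\in\mathbb C^k:\ p_1(x)=\dots=p_{j-1}(x)=0,\ p_j(x)\ne0\}.$$

It contains the $j$th sequence. Choose a real linear form $u$ that is injective on the countable set of all points of the sequences. Then each $u(U_j)$ is infinite.

By Chevalley's theorem, a polynomial image of a constructible set is constructible [13, Theorem 3.16]. An infinite constructible subset of $\mathbb C$ has finite complement. Hence some $\tau$ belongs to every $u(U_j)$.

The hyperplane $u=\tau$ thus contains a point $y_j\in U_j$ for each $j$. The matrix $(p_i(y_j))_{i,j\le r}$ is triangular with nonzero diagonal. So the restrictions of $p_1,\dots,p_r$ to this hyperplane are linearly independent. They lie in the space of polynomials of degree at most $n$ in $k-1$ variables, which has dimension $N(k,n)$.

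For the second claim, note that $p_{r+1}$ is not a linear combination of $p_1,\dots,p_r$. If it were, $p_{r+1}/p_r$ would be constant on the last sequence. When $n=1$ we therefore have $r+1$ independent affine functions with a common zero, and so $r+1\le k$. Q.E.D.

To attain the bound we follow Pascal's rule,

$$N(k,n)=N(k,n-1)+N(k-1,n).\tag{5}$$

The first group of polynomials will vanish on a hyperplane, and the second will form a staircase inside it. The next lemma joins the two groups. Call a staircase *straight* if its last sequence lies on a half-line starting at its limit.

**Lemma 7.** Let $k\ge2$ and $n\ge3$. Let $H$ be an affine function on $\mathbb R^k$, and let $v$ be a vector such that $H(tv)$ is not constant in $t$. Let $P_1,\dots,P_r$ be polynomials of degree at most $n$, all divisible by $H$. Suppose that:

(a) for each $j<r$ there is a convergent sequence satisfying (S1) for the $P$'s, and its limit is either $0$ or a point where $H>0$ and $(P_1,\dots,P_r)\succeq0$;

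(b) at $x=tv$ with $t>0$ small, we have $H>0$, $\ P_1=\dots=P_{r-1}=0$, and $0<P_r/H=O(t^2)$.

If $\mathbb R^{k-1}$ has a straight staircase of degree at most $n$ and length $r'$, then $\mathbb R^k$ has one of degree at most $n$ and length $r+r'$.

Proof: Identify $\mathbb R^{k-1}$ affinely with the hyperplane $H=0$, placing the last limit of the given staircase where the line $\mathbb Rv$ meets that hyperplane. Extend its polynomials $Q_1,\dots,Q_{r'+1}$ to $\mathbb R^k$ so that they are constant in the direction $v$. They then all vanish on $\mathbb Rv$. Put

$$\tilde Q_1(x)=Q_1(x)+H(x)\,(M|x|^2-v\cdot x).$$

This has degree at most $n$, since $n\ge3$. Consider the list

$$P_1,\dots,P_r,\ \tilde Q_1,\ Q_2,\dots,Q_{r'+1}.$$

As sequences take those in (a), then points $tv$ with $t\downarrow0$, and then those of the given staircase.

On $H=0$ the $P_j$ vanish and $\tilde Q_1=Q_1$. So the last $r'$ sequences satisfy (S1) and (S2), and the last one still lies on a half-line. At $tv$ we have

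$$\tilde Q_1/P_r=|v|^2(Mt^2-t)\,H/P_r\to-\infty,$$

which is (S1) for the $r$th sequence.

It remains to check (S2) for the first $r$ limits. At $0$ every polynomial in the list vanishes. At each of the finitely many other limits, $H|x|^2>0$, so $\tilde Q_1>0$ there once $M$ is large. Together with (a), this gives (S2). Q.E.D.

**Lemma 8.** For all $k\ge1$ and $n\ge3$, there is a straight staircase in $\mathbb R^k$ of degree at most $n$ and length $N(k,n)$.

Proof: We use induction on $k+n$. For $k=1$ take $p_1=x^2$, $p_2=-x$ and $x\downarrow0$. For $k\ge2$, by (5) it is enough to satisfy the hypotheses of Lemma 7 with $r=N(k,n-1)$.

*Case $n\ge4$.* Take a straight staircase $p_1,\dots,p_{r+1}$ in $\mathbb R^k$ of degree at most $n-1$. Translate it so that its last sequence consists of points $tv$ with $t>0$ and $t\to0$.

The polynomials $p_1,\dots,p_{r-1}$ vanish on the whole line $\mathbb Rv$. Since $p_{r+1}(tv)=O(t)$, condition (S1) shows that $p_r(tv)$ has a multiple zero at $t=0$ and is positive for small $t>0$. Let $H=1+\eta\,v\cdot x$, with $\eta>0$ so small that $H>0$ on all the sequences and their limits. Then the polynomials $P_j=Hp_j$, $j\le r$, satisfy (a) and (b).

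*Case $n=3$.* Put $H=x_1+\dots+x_k$ and $v=e_1$, and read $x_{k+1}$ as $0$. For $l=k,k-1,\dots,1$ in turn, list the block

$$P_{l,1}=H\,(x_lx_1-x_{l+1}),\qquad P_{l,i}=H\,x_lx_i\quad(i=2,\dots,l).$$

There are $k(k+1)/2=N(k,2)$ polynomials in all. On the subspace $x_{l+1}=\dots=x_k=0$, all blocks listed before block $l$ vanish, and $P_{l,i}=Hx_lx_i$ for every $i\le l$.

For $P_{l,i}$ with $i<l$, use the points

$$x=t^2e_i-t(e_{i+1}+\dots+e_l),\qquad t\downarrow0.$$

The earlier members of the block vanish there. As $H<0$, $x_l<0$ and $x_i>0$, we have $P_{l,i}>0$. Also $P_{l,i+1}/P_{l,i}=-1/t$.

For $P_{l,l}$, use $x=te_l$. All earlier polynomials vanish, and $P_{l,l}=t^3$. If $l\ge2$, the next polynomial is $P_{l-1,1}=-t^2$, so (S1) holds. If $l=1$, then $H=t$ and $P_{1,1}/H=t^2$, which is (b). Every limit is $0$, so (a) holds. Q.E.D.

**Theorem 2.** Let $m+s\ge3$. Let $\Delta$ be the greatest depth of a DMU, taken over all compact $X\subset\mathbb R^k$ and all polynomial data of degree at most $n$ that are positive on $X$.

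(i) If $n\ge3$, then

$$\Delta=\min\Big\{m+s-2,\ \binom{k+n-1}{n}\Big\},$$

and this depth is attained by an undominated DMU.

(ii) If $n=1$, then $\Delta=\min\{m+s-2,\ \max\{1,k-1\}\}$.

(iii) If $n=2$, then

$$\min\Big\{m+s-2,\ \binom k2+1\Big\}\le\Delta\le\min\Big\{m+s-2,\ \binom{k+1}2\Big\}.$$

Proof: The upper bounds follow from Lemmas 2, 4 and 6. For the lower bounds we apply Lemma 5 to a staircase, shortened if necessary to length $m+s-2$. In (i), Lemma 8 provides the staircase.

In (ii), the case $k=1$ is trivial. For $k\ge2$ take $p_j=x_j$ for $j\le k$, with the sequences $t^2e_j-te_{j+1}$, $t\downarrow0$, for $j<k$.

In (iii), list for $l=k,\dots,2$ the block

$$x_lx_1,\ \dots,\ x_lx_{l-2},\ \ x_l(x_{l-1}+x_l),$$

and let block $1$ consist of $x_1^2$. Subtract $x_{l+1}$ from the first member of each block $l<k$, and end the list with $-x_1$. For the $i$th member of block $l$, where $i\le l-2$, use the points

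$$t^2e_i-2t(e_{i+1}+\dots+e_{l-1})+te_l,\qquad t\downarrow0.$$

That member equals $t^3$ there, and the next equals $-2t^2$ or $-t^2$. For the last member of block $l$ use $te_l$, where it equals $t^2$ and the next polynomial equals $-t$. In each case all earlier polynomials vanish. Every limit is $0$, where the whole list vanishes. The length is $\binom k2+1$. Q.E.D.

We can now say exactly when the assertion in [1] is correct.

**Corollary 3.** Fix $m$, $s$ and $F$. Programs $(P')$ and $(D')$ have a common optimal value for all $k$ and all data satisfying (A1) if and only if $h\ge m+s-2$. In particular:

(i) this holds in $\mathbb R(\epsilon)$ if and only if $m+s\le3$;

(ii) it holds in every real closed $F$;

(iii) for $m+s\ge3$, it holds in $\mathbb R(\epsilon)$ after $\epsilon$ is replaced by $\epsilon^{m+s-2}$ in both programs.

Proof: Combine Theorem 1 with Lemma 2 and with Theorem 2(ii) for $k=m+s-1$. The field $\mathbb R(\epsilon)$ has height $1$. A real closed field contains all roots of $\epsilon$, so its height is infinite. For (iii), use the chain $1,\epsilon,\dots,\epsilon^{m+s-3}$. Q.E.D.

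## 5. Case of a Prescribed Set of DMUs

In Theorem 2 the set $X$ was chosen to suit the data. We finish by showing that, for fixed $k$ and enough inputs and outputs, the order $n^{k-1}$ persists on a cube, a ball, or any other compact set with interior points.

**Theorem 3.** (i) If $X$ is finite, or if $k=1$ and $f,g$ are real analytic on an open interval containing $X$, then every DMU has depth $1$.

(ii) Let $k\ge2$, $n\ge2$ and $m+s\ge3$. Let $X\subset\mathbb R^k$ be any compact set with nonempty interior. Then for some polynomial data of degree at most $n$, positive on $X$, there is an undominated DMU of depth

$$\min\{m+s-2,\ N(k,\lfloor n/2\rfloor-1)+1\}.$$

Proof: (i) If $\delta\ge2$, Lemma 4 gives a staircase in $X$, so $X$ is infinite. In the analytic case, $p_1$ vanishes on the second sequence and hence identically. This contradicts its positivity on the first sequence.

(ii) Put $l=\lfloor n/2\rfloor-1$ and write $x=(y,t)$ with $y\in\mathbb R^{k-1}$. Let $y^1,\dots,y^K$ be the nonnegative integer vectors with coordinate sum at most $l$, so that $K=N(k,l)$. For a nonnegative integer vector $\alpha$, with coordinate sum $|\alpha|$, put

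$$Q_\alpha(y)=\prod_i\ \prod_{0\le\nu<\alpha_i}(y_i-\nu).$$

At a nonnegative integer point $y$, we have $Q_\alpha(y)\neq0$ exactly when $y\ge\alpha$. Also $Q_{(l+1)e_i}$ vanishes only if $y_i\in\{0,\dots,l\}$. The common zeros of the $Q_\alpha$ with $|\alpha|=l+1$ are therefore exactly the points $y^j$. Let $L_j$ be the multiple of

$$Q_{y^j}(y)\prod_{\nu=|y^j|+1}^{l}\Big(\nu-\sum_iy_i\Big)$$

that equals $1$ at $y^j$. It has degree $l$ and vanishes at the other points $y^i$.

With $Q=Q_{(l+1)e_1}$, define

$$p_1=\sum_{|\alpha|=l+1}Q_\alpha^2,\qquad p_2=L_1t^2+Q,$$

$$p_{j+1}=L_jt^2-L_{j-1}t\quad(2\le j\le K),\qquad p_{K+2}=-L_Kt.$$

All degrees are at most $2l+2\le n$. Off the lines $y=y^j$ we have $p_1>0$. On the line $y=y^j$ we have $p_{j+1}=t^2$ and $p_{j+2}=-t$, and all the other polynomials vanish. Thus $(p_1,\dots,p_{K+2})\succeq0$ throughout $\mathbb R^k$, and the points $(y^j,t)$ with $t\downarrow0$ serve as the $(j+1)$st sequence.

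For the first sequence take $(y^1+\tau e_1,0)$ with $\tau\to0$. Along this line $Q$ has a simple zero at $\tau=0$, and we approach from the side on which $Q<0$. Since $0<p_1=O(\tau^2)$, we get $p_2/p_1\to-\infty$.

This is a staircase of length $K+1$. An affine change of variables places its sequences inside $X$. Shorten it if necessary and apply Lemma 5. Q.E.D.
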